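\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lel}{\preccurlyeq}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Upper and Lower Bounds on the Performance of Kernel PCA\\
that Meet at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

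\begin{abstract}
Kernel PCA (KPCA) learns a $k$-dimensional subspace from $m$ observations, and one would like to know from the same observations how well this subspace represents new data. Existing empirical bounds leave an uncertainty of order $\sqrt{k/m}$ in the worst case, because KPCA does overfit by that much. We show that the overfitting can be measured. For every bounded kernel and every distribution, we compute from the Gram matrix upper and lower bounds on the out-of-sample performance which are $m^{-1/2}$ apart, up to logarithmic factors, simultaneously for all $k$. This is the accuracy of an independent test set of size $m$, and it cannot be improved. The only proviso is that Gram eigenvalues within polylogarithmic distance of each other are ranked at random. Without this randomisation the bounds carry one more observable term, which counts near-ties. That term is harmless under mild conditions and cannot be dropped in general. We assume no eigengap, no eigenvalue decay and no condition on the dimension.
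\end{abstract}

\tableofcontents

\section{Introduction}

Principal Component Analysis (PCA) replaces data by their projections on the $k$ directions along which the sample varies most. Kernel PCA \citep{scholkopf1998} does this after embedding the data in a reproducing kernel Hilbert space. Its success is usually reported as the sum of the $k$ leading eigenvalues of the Gram matrix, divided by the sample size $m$. This number is the energy that the subspace captures on the sample. It is optimistic, since the subspace was chosen to maximise it. The quantity of interest is the energy captured on new data.

\citet{shawe2005} proved that the optimism is at most of order $\sqrt{k/m}$, and \citet{blanchard2007} obtained faster rates for favourable spectra. \citet{haddouche2020} sought fully computable bounds in which $k$ does not appear explicitly. Their PAC-Bayesian argument provides such bounds on a finite data space, whose cardinality then takes the place of $k$. Empirical guarantees also follow from the operator Bernstein inequalities of \citet{martinez2026}. Another line of work bounds the excess risk in terms of unknown population quantities \citep{reiss2020,milbradt2020,elhanchi2025}.

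A bound on the optimism cannot locate the true performance more precisely than the size of the optimism, which can be $\sqrt{k/m}$. Setting aside half of the data gives accuracy $m^{-1/2}$, but for a subspace learned from the other half. It is therefore natural to ask whether the subspace learned from the \emph{whole} sample can be evaluated to accuracy $m^{-1/2}$, whatever $k$ and the distribution. For general learning algorithms, uniformly tight bounds need not exist \citep{gastpar2024}. For KPCA, the difficulty is that no eigengap is available, so that a few observations can change the subspace.

We estimate the optimism directly. We split the spectral projector into pieces living at different distances from the cut-off eigenvalue. Each piece is evaluated by hold-out, with a held-out fraction adapted to its scale, and the results are extrapolated to a held-out fraction of zero. Degrading the data and extrapolating back is an old idea, used for instance by \citet{cook1994}. The work lies in proving that the extrapolation is valid for an arbitrary distribution, over a range far beyond the reach of matrix perturbation bounds.

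\paragraph{Our contributions.}
Theorem~\ref{th:main} answers the question positively when near-ties between eigenvalues are broken at random. The randomisation moves each Gram eigenvalue by no more than polylogarithmically many observations could. Theorem~\ref{th:plain} treats unmodified KPCA with arbitrary tie-breaking, at the price of an observable near-tie term. Up to logarithms, its accuracy is $m^{-1/2}$ when at most $\sqrt k$ retained eigenvalues are nearly tied with the $k$th, and is never worse than $m^{-1/2}+(k/m)^{3/5}$. Proposition~\ref{p:lower} shows that the rate $m^{-1/2}$ is optimal and that a term accounting for ties is necessary.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and recalls earlier bounds. Section~\ref{sec:results} describes the estimator and states the results, which are proved in Section~\ref{sec:proofs}.

\section{Notation and background}
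\label{sec:background}

The sample $S=(z_1,\dots,z_m)$, $m\ge2$, consists of independent draws from a distribution $\mu$ on a measurable space $\mathcal Z$. We write $[m]=\{1,\dots,m\}$, and $x'$ for the transpose of $x$. Self-adjoint operators are compared in the positive semidefinite order. For an operator $B$ we set $\Re B=(B+B^*)/2$, $\Im B=(B-B^*)/(2\ii)$ and $|B|=(B^*B)^{1/2}$. For a random variable, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

\paragraph{On Reproducing Kernel Hilbert Spaces.}
The kernel is $\kappa(z,\tilde z)=\langle\psi(z),\psi(\tilde z)\rangle$, where $\psi$ is a measurable map into a separable real Hilbert space $\mathcal H$. Our only assumption is that $\kappa$ is bounded, and we normalise it so that $\kappa(z,z)\le1$.

\paragraph{On kernel PCA.}
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m\ge0$ be the eigenvalues of the Gram matrix $K=(\kappa(z_i,z_j))_{i,j}$. They are not divided by $m$, so $\hat\lambda_k\le m/k$, and deleting one observation moves each of them by at most $1$. We put $\hat\lambda^{\le k}=\sum_{a\le k}\hat\lambda_a$ and $\hat\lambda^{>k}=\sum_{a>k}\hat\lambda_a$. The positive $\hat\lambda_a$ are also the positive eigenvalues of
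\[
H=\sum_{i=1}^m\psi(z_i)\psi(z_i)'.
\]
Let $\hat u_a$ be corresponding orthonormal eigenvectors. In case of ties they may be chosen by any measurable function of $S$, even one that depends on $\mu$. For $k\le\operatorname{rank}K$, KPCA returns $\hat V_k=\operatorname{span}(\hat u_1,\dots,\hat u_k)$.

\begin{definition}
The true and empirical energies captured by a subspace $V$, with orthogonal projector $P_V$, are
\[
\cE(V)=\E_{z\sim\mu}\|P_V\psi(z)\|^2,\qquad
\hat\cE(V)=\frac1m\sum_{i=1}^m\|P_V\psi(z_i)\|^2 .
\]
\end{definition}

Thus $\hat\cE(\hat V_k)=\hat\lambda^{\le k}/m$. The reconstruction error is $\E_\mu\|P_V^\bot\psi(z)\|^2=\E_\mu\kappa(z,z)-\cE(V)$. By Hoeffding's inequality, $\tr K/m$ estimates $\E_\mu\kappa(z,z)$ at rate $m^{-1/2}$. Hence our two-sided bounds on $\cE$ give bounds of the same accuracy on the reconstruction error.

\paragraph{Previous results.}
We recall two empirical bounds, in our normalisation.

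\begin{theorem}[\citealp{shawe2005}, Theorem 2]
\label{th:st}
With probability at least $1-\delta$, for all $k$,
\[
\cE(\hat V_k)\ge\max_{l\le k}\left[\frac{\hat\lambda^{\le l}}m-(1+\sqrt l)\sqrt{\frac2m}\right]-\sqrt{\frac{19}m\log\frac{2(m+1)}\delta}.
\]
\end{theorem}

\begin{theorem}[\citealp{haddouche2020}, Theorem 3.1]
\label{th:hgs}
Let $\mathcal Z$ be finite and put $\epsilon=\log\binom{|\mathcal Z|+m-1}{m}+\log(4\sqrt m/\delta)$. For fixed $k$, with probability at least $1-\delta$,
\[
\E_\mu\|P_{\hat V_k}^\bot\psi(z)\|^2\le\frac1m\left(\hat\lambda^{>k}+\sqrt{2\hat\lambda^{>k}\epsilon}+2\epsilon\right).
\]
\end{theorem}

The worst-case order $\sqrt{k/m}$ is attained. Take $\kappa(z,\tilde z)=\mathbf 1\{z=\tilde z\}$ and $\mu$ uniform on $2k$ symbols, with $m$ much larger than $k$. KPCA keeps the $k$ most frequent symbols. Their probability is $1/2$, while their total frequency typically exceeds $1/2$ by a multiple of $\sqrt{k/m}$.

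\section{Main results}
\label{sec:results}

Fix $\delta\in(0,1/2]$. With $C_0$ a sufficiently large absolute constant, set
\[
L=\lceil C_0\log(m/\delta)\rceil,\qquad b=L^{10},\qquad J=L^4 .
\]

\subsection{The training sample is as informative as a test set}

We first construct an estimate of $\cE-\hat\cE$. Give the observations independent marks $U_i$, uniform on $[0,1/2]$. For $s>1$ put $p=p(s)=1/(1+s^2)$, keep the observations with $U_i\le p$ and hold out the others. For $\zeta=t+\ii\eta$ with $t\ge0$ and $\eta>0$, let
\begin{gather*}
H_s=\frac1{2p}\sum_{U_i\le p}\psi(z_i)\psi(z_i)',\qquad G_s=(H_s-\zeta)^{-1},\\
\hat g(s,\zeta)=(1-p)\left[\frac1{1-2p}\sum_{U_i>p}\psi(z_i)'G_s\psi(z_i)-\frac1{2p}\sum_{U_i\le p}\psi(z_i)'G_s\psi(z_i)\right].
\end{gather*}
This compares held-out and kept observations. We extrapolate it to $s=1$, where nothing is held out.

\begin{definition}[Extrapolated hold-out]
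\label{d:estimator}
Put $\tau=t+\eta$. Let $\rho$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\eta/\sqrt\tau$, and let $r=\rho/L^4$. For $j\in[J]$ put
\[
s_j=1+\frac{j^2r}{J^2L},\qquad
c_j=\prod_{l\in[J]\setminus\{j\}}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j+1}J!^2}{(J-j)!\,(J+j)!}.
\]
Let $\hat g(\zeta)=\sum_jc_j\hat g(s_j,\zeta)$ if $t\le2m\rho$, and $\hat g(\zeta)=0$ otherwise. With $\eta_l=(2l+1)\pi b$, the \emph{correction at threshold $t$} is
\[
\hat\Delta(t)=\frac{4b\,(1+e^{-t/b})}m\sum_{0\le l<m^2}\Re\hat g(t+\ii\eta_l),\qquad\text{clipped to }[-1,1].
\]
\end{definition}

The $c_j$ are Lagrange coefficients. They satisfy $|c_j|\le2$, and $\sum_jc_jP(s_j)=P(1)$ for every polynomial $P$ of degree less than $J$. The correction is computed from $K$ and the marks in polynomial time. Since $\rho$ takes $O(\log m)$ values, polylogarithmically many eigendecompositions serve all ranks.

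Next we specify how near-ties are broken.

\begin{definition}[Dithered KPCA]
\label{d:dither}
Draw independent $\tilde U_1,\dots,\tilde U_m$, uniform on $[0,1]$, and set
\[
\tilde\lambda_a=b\log\max\left\{1,\ \frac{e^{\hat\lambda_a/b}-1}{\tilde U_a}-e^{\hat\lambda_a/b}\right\}.
\]
Let $\tilde V_k$ be spanned by the $\hat u_a$ with the $k$ largest positive $\tilde\lambda_a$, or by all those with $\tilde\lambda_a>0$ if there are fewer than $k$. Let $t_k$ be the $(k+1)$th largest $\tilde\lambda_a$, rounded up to a multiple of $2^{-L}$, with $t_m=0$.
\end{definition}

When $\hat\lambda_a\gg b$, this essentially adds logistic noise of scale $b$ to $\hat\lambda_a$. The eigenvectors are those of the full sample.

\begin{theorem}
\label{th:main}
There is an absolute constant $C$ such that, for every kernel with $\kappa(z,z)\le1$ and every $\mu$, with probability at least $1-\delta$ over the sample and the auxiliary variables, for all $k\in[m]$,
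\[
\hat\cE(\tilde V_k)+\hat\Delta(t_k)-\frac{L^C}{\sqrt m}\ \le\ \E_{z\sim\mu}\|P_{\tilde V_k}\psi(z)\|^2\ \le\ \hat\cE(\tilde V_k)+\hat\Delta(t_k)+\frac{L^C}{\sqrt m}.
\]
On the same event, $\max_a|\tilde\lambda_a-\hat\lambda_a|\le L^{11}$ and $\hat\cE(\tilde V_k)\ge(\hat\lambda^{\le k}-2kL^{11})/m$ for all $k$.
\end{theorem}

\begin{remark}
Up to logarithms, dithering moves the eigenvalues of the empirical covariance $H/m$ by $1/m$, and costs $k/m$ in empirical energy, the square of the worst-case statistical error. We have not optimised the powers of $L$. They are far too large for numerical use, and the theorem should be read as a statement about rates.
\end{remark}

\paragraph{Comparison with \citet{shawe2005} and \citet{haddouche2020}.}
The slack in Theorems~\ref{th:st} and~\ref{th:hgs} grows with $k$ or with $|\mathcal Z|$. In Theorem~\ref{th:main} it depends on $m$ and $\delta$ only, and the bound is tight for each distribution separately. For $k=m^{0.9}$, the worst-case uncertainty drops from $m^{-0.05}$ to $m^{-1/2}$, up to logarithms. When the empirical residual is very small, localised bounds such as that of \citet[Theorem 3.4]{blanchard2007} can go below $m^{-1/2}$. They can be intersected with ours.

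\paragraph{Comparison with results for special models.}
The summands $\E_\mu\langle\psi(z),\hat u_a\rangle^2$ of $\cE(\hat V_k)$ have been studied at two opposite extremes.
\begin{itemize}
\item When $\psi(z)$ is a linear image of independent coordinates, in dimension proportional to $m$, their limit was found by \citet{ledoit2011}. For Gaussian data with a regular spectrum, \citet{latimer2023} give a rate, which is faster than is possible in our generality. \citet{bartz2016} studies their estimation by cross-validation.
\item When $\kappa(z,\tilde z)=\mathbf 1\{z=\tilde z\}$, they are the probabilities of the observed symbols, and the problem is that of \citet{good1953}. Error bounds are due to \citet{drukh2005}, and \citet{acharya2013} showed that smoothing the Good--Turing estimator improves its rate.
\end{itemize}
The first theory relies on the concentration of quadratic forms in $\psi(z)$, and the second on the fact that the operators $\psi(z)\psi(z)'$ commute. A general kernel has neither property.

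\subsection{Only near-ties separate plain kernel PCA from the parametric rate}

Count the retained eigenvalues that are nearly tied with the last one:
\[
\nu_k=\#\{a\le k:\ \hat\lambda_a\le\hat\lambda_k+3L^{11}\}.
\]

\begin{theorem}
\label{th:plain}
In the setting of Theorem~\ref{th:main}, with probability at least $1-\delta$, for all $k\le\operatorname{rank}K$,
\begin{equation}
\label{eq:plain}
\left|\E_{z\sim\mu}\|P_{\hat V_k}\psi(z)\|^2-\frac{\hat\lambda^{\le k}}m-\hat\Delta\big(\lceil\hat\lambda_k\rceil+L^{11}\big)\right|
\le L^C\left(\frac1{\sqrt m}+\frac{\nu_k\sqrt{1+\hat\lambda_k}}m\right).
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:plain}
On the same event, and for a larger absolute constant $C$, the left-hand side of \eqref{eq:plain} is at most
\[
L^C\left(\frac1{\sqrt m}+\min\left\{(1+\hat\lambda_k)^{-3/4},\ (k/m)^{3/5}\right\}\right).
\]
It is at most $L^C/\sqrt m$ for every $k$ such that $\nu_k\le\sqrt k$ or $\hat\lambda_k\ge m^{2/3}$.
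\end{corollary}

Both conditions can be read off the Gram matrix. The first concerns a window of width $3L^{11}/m$ in the spectrum of the empirical covariance, and allows the population eigenvalues to be all equal. The second involves no spacing at all.

\subsection{Neither the rate nor the tie term can be removed}

\begin{proposition}
\label{p:lower}
Let $\kappa(z,\tilde z)=\mathbf 1\{z=\tilde z\}$ on $\mathcal Z=\{0,1,2,\dots\}$. Fix $\delta$ and let $m$ be large enough.
\begin{enumerate}
\item[(i)] For every $k\ge1$ and every estimator of $\cE(\tilde V_k)$, or of $\cE(\hat V_{\min(k,\operatorname{rank}K)})$, there is a distribution under which the error is at least $1/(20\sqrt m)$ with probability at least $1/4$.
\item[(ii)] Let $d\ge\sqrt m$ be an even divisor of $m$. There is a distribution under which, with probability at least $1/2$, for some $k\le d$, two admissible choices of $\hat V_k$ have true energies at least $cd/m$ apart.
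\end{enumerate}
\end{proposition}

In (ii) the difference is $\nu\sqrt{\hat\lambda_k}/m$, where $\nu$ is the number of tied eigenvectors exchanged. This is the form of the extra term in \eqref{eq:plain}. We leave open whether that term can be avoided for one fixed tie-breaking rule, without dithering.

\section{Proofs}
\label{sec:proofs}

We write $x\lel y$ for $x\le L^Cy$. Taking $C_0$ large makes $L$ larger than any given absolute constant, and $e^L$ larger than any given power of $m/\delta$. The bounds on $\cE$ are trivial when $m<L^{30}$, so in proving them we assume $m\ge L^{30}$. We ignore the clipping of $\hat\Delta$, which can only reduce the error.

The plan is as follows. Consider a scale $\eta\le\sqrt t$ and neglect logarithms. Lemma~\ref{l:mass} shows that the loss at this scale has mean square at most $\rho\approx\eta/\sqrt t$, unless the scale is too fine to matter. Holding out a fraction $\rho$ of the data then gives accuracy $m^{-1/2}$. It also perturbs $H$ near the threshold by about $\sqrt{\rho t}$, which is much larger than $\eta$. Proposition~\ref{p:smooth} shows that the \emph{averaged} resolvent is nevertheless almost a polynomial in the held-out fraction over this range.

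\subsection{Elements from concentration theory}

Besides standard scalar and trace inequalities, we use three results. The first combines \citet[Lemma 3.4]{tropp2012} with Hoeffding's lemma.

\begin{theorem}
\label{th:tropp}
Let $v_i\in\R^D$ satisfy $\|v_i\|\le1$ and $\sum_iv_iv_i'\le\tau$. Let $\xi_i$ be independent and centred, with $|\xi_i|\le\beta$. For real $\theta$,
\[
\E\tr\exp\Big(\theta\sum_i\xi_iv_iv_i'\Big)\le De^{\beta^2\theta^2\tau/2}.
\]
\end{theorem}

\begin{theorem}[\citealp{boucheron2005}, Theorem 2]
\label{th:bblm}
Let $f$ be a function of independent variables. Let $f^{(i)}$ be its value after the $i$th variable is resampled, and let $\E_i$ average over this resampling. For $q\ge2$,
\[
\|f-\E f\|_q^2\lesssim q\,\Big\|\sum_i\E_i|f-f^{(i)}|^2\Big\|_{q/2}.
\]
\end{theorem}

For a real function $f$ on a cube $\{-1,1\}^I$ with the uniform measure, let $D_if(\sigma)=\frac12(f(\sigma)-f(\sigma^i))$, where $\sigma^i$ is $\sigma$ with the $i$th sign flipped. The $D_i$ are commuting projections. Put $N=\sum_iD_i$.

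\begin{theorem}[\citealp{lust1998,benefraim2008}; see \citealp{naor2016}, Eq.~(30)]
For $q\ge2$, $\|N^{1/2}f\|_q\lesssim q^{3/2}\big\|(\sum_i(D_if)^2)^{1/2}\big\|_q$.
\end{theorem}

We need its second-order form. Apply it to $N^{1/2}f$ and introduce independent signs $\sigma_i^\circ$, to get $\|Nf\|_q\lesssim q^{3/2}\|N^{1/2}\sum_i\sigma^\circ_iD_if\|_q$. Apply it again for fixed $\sigma^\circ$, and then use the Kahane--Khintchine inequality. This gives
\begin{equation}
\label{eq:riesz}
\|Nf\|_q\lesssim q^{7/2}\Big\|\Big(\sum_{i,j}(D_iD_jf)^2\Big)^{1/2}\Big\|_q .
\end{equation}

\subsection{A transductive framework for kernel PCA}
\label{sec:framework}

Draw $M=2m$ independent points from $\mu$, with independent marks $U_i$ uniform on $[0,1]$. Conditionally on exactly $m$ marks being at most $1/2$, the corresponding points and marks are distributed as in Section~\ref{sec:results}. The other points form an independent ghost sample. We impose this conditioning only in Section~\ref{sec:proofmain}. Until then \emph{the $M$ points are fixed and the marks are independent}.

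Put $x_i=\psi(z_i)/\sqrt2$, viewed as vectors of $\R^D$ with $D=M+1$. For $s\in[1,3/2]$ we have $p=p(s)\in[1/4,1/2]$. Let
\[
\varepsilon_i(s)=\mathbf 1\{U_i\le p\},\quad A=\sum_{i=1}^Mx_ix_i',\quad H_s=\frac1p\sum_{i=1}^M\varepsilon_i(s)x_ix_i',\quad g(s,\zeta)=\tr\big((A-H_s)G_s\big).
\]
This agrees with the earlier $H_s$. Moreover $H_1=H$, and $2(A-H)$ is the ghost operator minus $H$. Our immediate goal is to estimate $g(1,\zeta)$.

Throughout, $\zeta=t+\ii\eta$ with $0\le t\le2m$ and $b\le\eta\le m^3$, and $\tau,\rho,r$ are as in Definition~\ref{d:estimator}. Dropping $s$ and $\zeta$ from the notation, we write
\[
G_{ij}=x_i'Gx_j,\qquad a_i=\eta\,x_i'|G|x_i\in[0,1],\qquad \Gamma=\sum_{i=1}^Ma_i^2 .
\]
For $\lambda\ge0$ we have $\lambda+\tau\le|\lambda-\zeta|+2\tau\le3\tau|\lambda-\zeta|/\eta$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}
\label{eq:basic}
|G_{ij}|^2\le\frac{a_ia_j}{\eta^2},\qquad x_i'(H_s+\tau)|G|^2x_i\le\frac{3\tau a_i}{\eta^2},\qquad \eta\tr(H_s|G|)\le4\sum_ia_i\lesssim\sqrt{m\Gamma}.
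\end{equation}
If $\rho<1$ then $\eta^2<t+\eta$, so that
\begin{equation}
\label{eq:smallrho}
\eta\le t,\qquad\tau\le2t,\qquad\eta/\sqrt\tau\le2\rho .
\end{equation}

Let $I=\{i:U_i\le2p\}$ and $A_I=\frac1{2p}\sum_{i\in I}x_ix_i'$. For any $\tau\ge b$ put
\[
Q=\sqrt\tau\,(A+\tau)^{-1/2},\qquad v_i=Qx_i ,
\]
so that $\|v_i\|\le1$ and $\sum_iv_iv_i'\le\tau$. Both $Q(H_s-A)Q$ and $Q(H_s-A_I)Q$ are sums as in Theorem~\ref{th:tropp}, with $\beta=3$. Outside an event of probability $e^{-L^3}$, their norms are at most $L^2\sqrt\tau\le\tau/2$. Then
\begin{equation}
\label{eq:good}
A+\tau\le2(H_s+\tau),\qquad \pm(H_s-A),\ \pm(H_s-A_I)\ \le\ \frac{2L^2}{\sqrt\tau}(H_s+\tau).
\end{equation}
The variables whose $\|\cdot\|_L$ norms we estimate are all bounded by $m^C$. The exceptional event contributes at most $m^Ce^{-L^2}$ to such a norm, so we may assume \eqref{eq:good} in these estimates.

\subsection{Spectral preliminaries}

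The first lemma limits the spectral mass near any threshold, in the spirit of the estimate of \citet{wegner1981}. The reason is that this mass creates optimism, and the optimism is bounded by \eqref{eq:good}.

\begin{lemma}
\label{l:mass}
For every $s\in[1,3/2]$, $\|\Gamma\|_L\lel m\rho+t$.
\end{lemma}

\begin{proof}
Since $\Gamma\le M$, we may assume $\rho<1$ and use \eqref{eq:smallrho}. Let
\[
\varphi(\lambda)=\arctan\frac{\lambda-t}\eta+\arctan\frac t\eta ,
\]
and let $\Phi=\tr\bar\varphi(H_s)$, where $\bar\varphi$ is a primitive of $\varphi$. Given $I$, the signs $\sigma_i=2\varepsilon_i-1$, $i\in I$, are independent and uniform. We regard $\Phi$ as a function of these signs.

\emph{Step 1: a lower bound on the optimism.}
For $\beta\in[0,1/p]$, let $H^\beta$ be $H_s$ with the coefficient of $x_ix_i'$ set to $\beta$, and let $\varphi_i(\beta)=x_i'\varphi(H^\beta)x_i$. In an eigenbasis $(\lambda_a,w_a)$ of $H^\beta$,
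\[
\frac{d\varphi_i}{d\beta}=\sum_{a,l}\frac{\varphi(\lambda_a)-\varphi(\lambda_l)}{\lambda_a-\lambda_l}(x_i'w_a)^2(x_i'w_l)^2
\ge\eta\big(x_i'|H^\beta-\zeta|^{-1}x_i\big)^2\ge\frac{a_i^2}{4\eta},
\]
where the quotient is a derivative when $\lambda_a=\lambda_l$. The first inequality uses $|\arctan x-\arctan y|\ge|x-y|/\sqrt{(1+x^2)(1+y^2)}$. For the second, $\|H^\beta-H_s\|\le4\le\eta$ gives $|H^\beta-\zeta|^2\le4|H_s-\zeta|^2$, and $x\mapsto x^{-1/2}$ is operator decreasing. Since $D_i\Phi=\frac{\sigma_i}2\int_0^{1/p}\varphi_i$ and $H_s-A_I=\frac1{2p}\sum_{i\in I}\sigma_ix_ix_i'$,
\[
\tr\big((H_s-A_I)\varphi(H_s)\big)-N\Phi=\sum_{i\in I}\frac{\sigma_i}2\int_0^{1/p}\big(\varphi_i(\varepsilon_i/p)-\varphi_i(\beta)\big)d\beta\ \ge\ \frac1{4\eta}\sum_{i\in I}a_i^2 .
\]
Given all the $\varepsilon_i$, each index belongs to $I$ with probability at least $1/3$. By Jensen's inequality,
\begin{equation}
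\label{eq:mass1}
\|\Gamma\|_L/\eta\lesssim\big\|\tr\big((H_s-A_I)\varphi(H_s)\big)\big\|_L+\|N\Phi\|_L .
\end{equation}
For $\lambda\ge0$ we have $0\le\varphi(\lambda)\le\min(\pi,2\pi\lambda/t)$, hence $(\lambda+\tau)\varphi(\lambda)\lesssim\lambda$. By \eqref{eq:good} and $\tr H_s\lesssim m$, the first term on the right is $\lel m/\sqrt t$.

\emph{Step 2: second differences.}
We have $|D_iD_i\Phi|=|D_i\Phi|\lesssim1$. Write $G(y),a_i(y),\Gamma(y)$ for the quantities at $t+\ii y$. For $i\ne j$, $D_iD_j\Phi$ is $\pm\frac14$ times the integral over $[0,1/p]^2$ of the mixed derivative of $\tr\bar\varphi$ in the coefficients of $x_ix_i'$ and $x_jx_j'$. Since
\[
\arctan\frac{\lambda-t}\eta=\int_\eta^\infty\Re\frac1{\lambda-t-\ii y}\,dy ,
\]
this derivative is $-\Re\int_\eta^\infty G_{ij}(y)^2dy$, evaluated at the modified matrix. By the Woodbury formula, changing the two coefficients by $\beta_1,\beta_2\in[-4,4]$ divides $G_{ij}$ by $(1+\beta_1G_{ii})(1+\beta_2G_{jj})-\beta_1\beta_2G_{ij}^2$. This number has modulus at least $1/2$ because $y\ge b$. Hence
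\[
|D_iD_j\Phi|\lesssim\int_\eta^\infty|G_{ij}(y)|^2dy .
\]
By \eqref{eq:good} and \eqref{eq:basic}, $\sum_j|G_{ij}(y)|^2=x_i'G(y)^*AG(y)x_i\le6(t+y)/y^2$. Using $|G_{ij}(y)|^2\le(a_i(y)^2+a_j(y)^2)/(2y^2)$, we deduce
\[
\sum_{i,j}|G_{ij}(y)|^4\le6(t+y)\Gamma(y)/y^4 .
\]
For $\eta\le y\le t$ use $\Gamma(y)\le(y/\eta)^2\Gamma$, and for $y>t$ use $\Gamma(y)\le M$. Minkowski's inequality gives
\[
\Big(\sum_{i,j}(D_iD_j\Phi)^2\Big)^{1/2}\lel\sqrt m+\sqrt{t\Gamma}/\eta .
\]
Apply \eqref{eq:riesz} given $I$ and insert the result in \eqref{eq:mass1}. As $\sqrt m\lesssim m/\sqrt t$, we obtain $\|\Gamma\|_L\lel m\eta/\sqrt t+\sqrt{t\|\Gamma\|_L}$. Solving this inequality and using \eqref{eq:smallrho} ends the proof.
\end{proof}

\subsection{Smoothness in the sampling rate}

We represent functions of the indicators $\varepsilon_i(s)$ by their Fourier--Walsh coefficients. These live in a space that does not depend on $s$, which will allow $s$ to be complex. On $\mathbb C^2$ let
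\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Y=\begin{pmatrix}0&-\ii\\ \ii&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad n=\frac{1-Z}2 .
\]
A subscript $i$ denotes action on the $i$th factor of $(\mathbb C^2)^{\otimes M}$. Put $\Omega=(1,0)^{\otimes M}$ and $N=\sum_in_i$. On $\mathbb C^D\otimes(\mathbb C^2)^{\otimes M}$ define
\[
\mathbf X=\sum_iv_iv_i'\otimes X_i,\qquad\mathbf Y=\sum_iv_iv_i'\otimes Y_i,\qquad\mathbf\Lambda=\sum_iv_iv_i'\otimes n_i .
\]
The next lemma is the core of the argument. Its proof conjugates by exponential weights, as in \citet{combes1973}. One weight damps high Fourier degrees. A second weight controls the error caused by the first, and it can be afforded because the matrices $v_iv_i'$ are positive.

\begin{lemma}
\label{l:energy}
Let $r,T>0$ be smaller than a small absolute constant, with $rT\sqrt\tau=1$. Let $B$ be a $D\times D$ matrix with $\Im B\le0$, let $w\in\mathbb C^D$ be a unit vector, and let $u\in[0,T]$. Put
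\[
F(\alpha,\gamma)=e^{-rN/10}\exp\big(-\ii u(B+\alpha\mathbf X+\alpha\gamma\mathbf\Lambda)\big)(w\otimes\Omega).
\]
Then $\|F(\alpha,\gamma)\|\lesssim D$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\gamma\in[-1,1]$ is real and $\alpha$ is complex with $|\alpha-1|\le r$;
\item[(ii)] $\alpha\in[1/2,2]$ is real and $\gamma$ is complex with $|\gamma|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_0=rT=\tau^{-1/2}$.

(i) Diagonalise the commuting self-adjoint operators $X_i+\gamma n_i$. Under the spectral measure of $\Omega$ they are independent centred variables $\xi_i$ with $|\xi_i|\le2$. For $W=\sum_i\xi_iv_iv_i'$ we have $\|e^{-\ii u(B+\alpha W)}\|\le e^{\theta_0\|W\|}$. Hence $\|F\|^2\le\E e^{2\theta_0\|W\|}\lesssim D$ by Theorem~\ref{th:tropp}.

(ii) \emph{Step 1: the weights.}
Let $\ell=r/(10T)$, and define $\theta(u)$ by $\theta(0)=\theta_0$ and $\dot\theta=-\alpha\sinh(\ell u)$. On $[0,T]$ we have $\ell u\le r/10$, and therefore $\theta_0/2\le\theta\le\theta_0$. For $y\in\{-1,1\}^M$ put
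\[
W(y)=\sum_iy_iv_iv_i',\qquad\omega(y)=\big(\tr e^{2\theta W(y)}\big)^{1/2},\qquad\Pi(y)=e^{2\theta W(y)}/\omega(y)^2 .
\]
As $D>M$, the matrix $W(y)$ is singular, so $\omega\ge1$. For each $i$, write $\omega(y)$ as $e^{h_iy_i}$ times a positive factor, where neither $h_i$ nor the factor depends on $y_i$. Since $v_iv_i'\ge0$, $\omega$ is nondecreasing in $y_i$, that is, $h_i\ge0$. If $y_i=1$, the Peierls--Bogoliubov inequality gives $e^{-4h_i}\ge\exp(-4\theta v_i'\Pi(y)v_i)$. If $y_i=-1$, the Golden--Thompson inequality gives $e^{4h_i}\le1+(e^{4\theta}-1)v_i'\Pi(y)v_i$. In both cases $h_i\le2\theta_0v_i'\Pi(y)v_i$. As $\tr\Pi=1$,
\begin{equation}
\label{eq:h}
0\le h_i\le2\theta_0,\qquad\sum_ih_i^2\le4\theta_0^2\tau=4 .
\end{equation}
From now on $\omega$ and $h_i$ are operators, obtained by substituting $Y_j$ for $y_j$. Then $\omega$ commutes with $B$ and $\mathbf Y$, and $h_i$ commutes with $X_i,Y_i,Z_i$. Multiplying $2\times2$ matrices gives
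\begin{align*}
e^{-\ell uN}X_ie^{\ell uN}&=\cosh(\ell u)X_i+\ii\sinh(\ell u)Y_i,\\
\omega X_i\omega^{-1}&=\cosh(2h_i)X_i-\ii\sinh(2h_i)Z_i,\\
\omega n_i\omega^{-1}&=\cosh(2h_i)n_i-\sinh^2(h_i)-\tfrac\ii2\sinh(2h_i)X_i .
\end{align*}

\emph{Step 2: the energy estimate.}
The vector
\[
\Psi(u)=\omega\,e^{-\ell uN}\exp\big(-\ii u(B+\alpha\mathbf X+\alpha\gamma\mathbf\Lambda)\big)(w\otimes\Omega)
\]
solves $\dot\Psi=(-\ii B+E_1+E_2+E_3+E_4)\Psi$, where
\begin{align*}
E_1&=\dot\theta\,\partial_\theta\log\omega+\alpha\sinh(\ell u)\mathbf Y,&E_2&=-\ell\,\omega N\omega^{-1},\\
E_3&=-\ii\alpha\cosh(\ell u)\,\omega\mathbf X\omega^{-1},&E_4&=-\ii\alpha\gamma\,\omega\mathbf\Lambda\omega^{-1}.
\end{align*}
We bound the real parts, starting with $\Re(-\ii B)=\Im B\le0$. On the joint eigenspace $(Y_j)=y$, the operator $E_1$ equals $|\dot\theta|\,(W(y)-\tr(\Pi W(y)))$. The entropy of $\Pi$ is at most $\log D$, so
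\[
2\theta\lambda_{\max}(W)\le\log\tr e^{2\theta W}\le2\theta\tr(\Pi W)+\log D .
\]
Hence $E_1\le|\dot\theta|(\log D)/(2\theta)$. Put $\mathbf P=\sum_iv_iv_i'\otimes\sinh(2h_i)$, which is positive semidefinite. The identities of Step 1, together with \eqref{eq:h} and $Z_i=1-2n_i$, give
\begin{align*}
\Re E_2&=-\ell\sum_i\big(\cosh(2h_i)n_i-\sinh^2h_i\big)\le-\ell N+C\ell,\\
\Re E_3&=-\alpha\cosh(\ell u)\sum_iv_iv_i'\otimes\sinh(2h_i)(1-2n_i)\le-\alpha\mathbf P+C\theta_0N,\\
\Re E_4&\le\alpha r\sum_iv_iv_i'\otimes\big(2n_i+\sinh(2h_i)\big)\le4rN+\alpha r\mathbf P .
\end{align*}
In the sum, the coefficient of $\mathbf P$ is negative because $r<1$. So is the coefficient of $N$, because $\ell=r/(10T)$, $\theta_0=rT$ and $T$ is small. Therefore
\[
\frac d{du}\log\|\Psi\|\le\frac{|\dot\theta|}{2\theta}\log D+C\ell,\qquad\text{and so}\qquad\|\Psi(u)\|\lesssim\sqrt D\,\|\Psi(0)\| .
\]
Under the spectral measure of $\Omega$, the $Y_i$ are independent uniform signs. Thus $\|\Psi(0)\|^2=\E\tr e^{2\theta_0W(y)}\le e^2D$ by Theorem~\ref{th:tropp}. Finally $\|F\|\le\|\Psi(u)\|$, since $\omega\ge1$ and $\ell u\le r/10$.
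\end{proof}

Return to the $r$ of Definition~\ref{d:estimator}. Let $s_*=1+r$, and let $\E_*$ denote expectation given all the $\varepsilon_i(s_*)$.

\begin{proposition}
\label{p:smooth}
$\big\|\E_*\big[g(1,\zeta)-\sum_jc_jg(s_j,\zeta)\big]\big\|_L\le e^{-L^2/2}$.
\end{proposition}

\begin{proof}
\emph{Step 1: from resolvents to exponentials.}
Put
\[
T=\frac1{r\sqrt\tau},\qquad\vartheta=\frac\rho{2\sqrt\tau},\qquad\chi=1-\ii\vartheta .
\]
We have $\sqrt\tau\ge L^5$ and $\rho\sqrt\tau\ge\frac12\min(\eta,\sqrt\tau)\ge L^5/2$. Hence $T\le2/L$ and $\vartheta\le r/(2L)$. Since $\eta\ge2\vartheta\tau$, for $\lambda\ge0$,
\[
\Im\big(\chi(\lambda-\zeta)\big)=-\eta-\vartheta(\lambda-t)\le-\vartheta(\lambda+\tau).
\]
So $B=\chi Q(A-\zeta)Q$ satisfies $\Im B\le0$, and $R_s=\chi Q(H_s-\zeta)Q$ satisfies $\Im R_s\le-\vartheta Q(H_s+\tau)Q$. In particular $e^{-\ii uR_s}$ is a contraction for $u\ge0$, and $\|R_s^{-1}\|\le m^C$. On the event \eqref{eq:good} we have $\Im R_s\le-\vartheta\tau/2=-L^4/(4T)$. Now
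\[
g(s,\zeta)=\chi\tr\big(Q(A-\zeta)QR_s^{-1}\big)-D,\qquad R_s^{-1}=\ii\int_0^Te^{-\ii uR_s}du+R_s^{-1}e^{-\ii TR_s},
\]
and the last term has mean-square norm at most $m^Ce^{-L^3/2}$.

Fix $u\in[0,T]$ and a unit vector $w$. We claim that on $[1,1+r/L]$ the map
\[
\Theta(s)=\E_*\big[e^{-\ii uR_s}w\big]
\]
is within $m^Ce^{-L^3}$, in mean-square norm, of a polynomial in $s$ of degree less than $J$. Granting this, the properties of the $c_j$ show that the variable $\xi$ in the proposition satisfies $\|\xi\|_2\le m^Ce^{-L^3/2}$. As $|\xi|\le m^C$, the inequality $\|\xi\|_L\le\|\xi\|_\infty^{1-2/L}\|\xi\|_2^{2/L}$ concludes.

\emph{Step 2: Fourier--Walsh coefficients.}
The variables $\xi_i(s)=(\varepsilon_i(s)-p)/\sqrt{p(1-p)}$ are centred, have unit variance and take the values $s$ and $-1/s$. With $\gamma(s)=s-1/s$, and for $s\le s_*$, they satisfy
\[
\frac{\varepsilon_i(s)}p-1=s\,\xi_i(s),\qquad\xi_i(s)^2=1+\gamma(s)\xi_i(s),\qquad\E_*\xi_i(s)=\frac s{s_*}\xi_i(s_*).
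\]
The products of distinct $\xi_i(s)$ form an orthonormal basis. It identifies functions of the $\varepsilon_i(s)$ with $(\mathbb C^2)^{\otimes M}$. The constant $1$ becomes $\Omega$, and multiplication by $\xi_i(s)$ becomes $X_i+\gamma(s)n_i$. From the basis at $s$ to the basis at $s_*$, $\E_*$ becomes $(s/s_*)^N$. Since $R_s=B+\chi s\sum_i\xi_i(s)v_iv_i'$, we get
\[
\Theta(s)=\big(se^{r/10}/s_*\big)^N\,F\big(\chi s,\gamma(s)\big).
\]
On the complex disc $|s-1|\le r/4$, the first factor is a contraction and a polynomial in $s$. On this disc we also have $|\gamma(s)|\le r$ and $|\chi s-1|\le r/2$.

\emph{Step 3: combining the two cases of Lemma~\ref{l:energy}.}
We argue as in Bernstein's theorem on separately analytic functions. Take $n_0=L^3$ equispaced nodes $\alpha_l$ from $1-r/L$ to $1+r/L$, with Lagrange polynomials $P_l$, and put
\[
\tilde\Theta(s)=\big(se^{r/10}/s_*\big)^N\sum_{l=1}^{n_0}P_l(\chi s)\,F\big(\alpha_l,\gamma(s)\big).
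\]
For real $s\in[1,1+r/L]$ we have $|\chi s-1|\le2r/L$. Hermite's remainder formula on the circle $|\alpha-1|=r$, together with case (i), gives $\|\Theta(s)-\tilde\Theta(s)\|\lesssim D(6/L)^{n_0}$.

On the disc $|s-1|\le r/4$ we have $|\chi s-\alpha_l|\le r$, so
\[
|P_l(\chi s)|\le\frac{(L(n_0-1)/2)^{n_0-1}}{(l-1)!\,(n_0-l)!}\le(eL)^{n_0}.
\]
By case (ii), $\tilde\Theta$ is holomorphic there with norm $\lesssim Dn_0(eL)^{n_0}$. By Cauchy's estimates, its Taylor polynomial of degree $J-1$ approximates it on $|s-1|\le r/L$ within $CDn_0(eL)^{n_0}(4/L)^J$. Since $J=Ln_0$, both errors are at most $m^Ce^{-L^3}$. This proves the claim.
\end{proof}

\subsection{Accuracy of the extrapolated hold-out}

\begin{proposition}
\label{p:resolvent}
For $0\le t\le2m$ and $b\le\eta\le m^3$, we have $\eta\,\|\hat g(\zeta)-g(1,\zeta)\|_L\lel\sqrt m$.
\end{proposition}

\begin{proof}
The matrix $H-A$ is a sum of the $x_ix_i'$ with independent uniform signs. By the Kahane--Khintchine inequality,
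\begin{equation}
\label{eq:hs}
\|\tr(A-H)\|_L+\big\|\,\|A-H\|_{\mathrm{HS}}\big\|_L\lesssim\sqrt{Lm}.
\end{equation}

\emph{Case $t>2m\rho$.} Here $\hat g(\zeta)=0$ and $\rho<1$, and Lemma~\ref{l:mass} gives $\|\Gamma\|_L\lel t$. Take $s=1$ and write $G=(HG-1)/\zeta$. By \eqref{eq:good}, the inequality $\lambda+\tau\le|\lambda-\zeta|+2\tau$, and \eqref{eq:basic},
\[
\eta|g(1,\zeta)|\le|\tr(A-H)|+\frac{2L^2\eta}{|\zeta|\sqrt\tau}\tr\big((H+\tau)H|G|\big)
\lel|\tr(A-H)|+\frac{m\eta}{\tau^{3/2}}+\sqrt{\frac{m\Gamma}\tau}.
\]
The middle term is at most $2m\rho/\tau\le1$ by \eqref{eq:smallrho}. The result follows from \eqref{eq:hs}.

\emph{Case $t\le2m\rho$.} Now $\|\Gamma\|_L\lel mr$ for every $s$. Also $1/r\lel\sqrt m$, because $t\le2m$ and $\eta\ge1$. By Proposition~\ref{p:smooth} and $\sum_j|c_j|\le2J$, it suffices to prove
\begin{align}
\eta\,\|\hat g(s,\zeta)-g(s,\zeta)\|_L&\lel\sqrt m\qquad\text{for }s\in\{s_1,\dots,s_J\},\label{eq:holdout}\\
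\eta\,\|g(s,\zeta)-\E_*g(s,\zeta)\|_L&\lel\sqrt m\qquad\text{for }s\in\{1,s_1,\dots,s_J\}.\label{eq:fluct}
\end{align}

For \eqref{eq:holdout}, let $q=(1/2-p)/(1-p)=(s^2-1)/(2s^2)\gtrsim r/L^9$. The definitions give
\[
\hat g(s,\zeta)-g(s,\zeta)=\sum_{i:\,\varepsilon_i(s)=0}\Big(\frac{\mathbf 1\{U_i\le1/2\}}q-1\Big)G_{ii}.
\]
Given the $\varepsilon_i(s)$, the terms are independent and centred, and $\eta|G_{ii}|\le a_i\le1$. Bernstein's inequality bounds the left-hand side of \eqref{eq:holdout} by a multiple of $\sqrt{L\|\Gamma\|_L/q}+L/q\lel\sqrt m$.

For \eqref{eq:fluct}, recall that $g=\tr((A-\zeta)G)-D$. Flipping $\varepsilon_i(s)$ adds $\beta x_ix_i'$ to $H_s$, with $|\beta|\le4$. By the Sherman--Morrison formula this changes $g$ by
\[
-\frac{\beta\,x_i'G(A-\zeta)Gx_i}{1+\beta G_{ii}}=-\frac\beta{1+\beta G_{ii}}\big(G_{ii}+x_i'G(A-H_s)Gx_i\big).
\]
By \eqref{eq:good} and \eqref{eq:basic}, the change in $\eta g$ is $\lesssim a_i(1+L^2\sqrt\tau/\eta)\lesssim a_i/r$ in modulus. Given the $\varepsilon_i(s_*)$, the indicators $\varepsilon_i(s)$ with $\varepsilon_i(s_*)=0$ are independent Bernoulli variables with parameter $\lesssim r$, and the others equal $1$. Apply Theorem~\ref{th:bblm} to $\eta g$ conditionally. The sum on its right-hand side is
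\[
\lesssim r^{-2}\Big(r\Gamma+\sum_{i:\,p(s_*)<U_i\le p}a_i^2\Big).
\]
Given the $\varepsilon_i(s)$, the indices enter the last sum independently, each with probability $\lesssim r$. By Bernstein's inequality its $\|\cdot\|_L$ norm is $\lesssim r\|\Gamma\|_L+L$. The square of the left-hand side of \eqref{eq:fluct} is therefore $\lel\|\Gamma\|_L/r+r^{-2}\lel m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proofmain}

Condition now on exactly $m$ marks being at most $1/2$, an event of probability at least $1/(2m+1)$. By Markov's inequality, each variable $\xi$ estimated above satisfies $|\xi|\le e^{10}\|\xi\|_L$ outside an event of conditional probability $e^{-9L}$. We may therefore use up to $e^{3L}$ of these bounds, and of the events \eqref{eq:good}, at once. This covers all thresholds in $\mathcal T=2^{-L}\mathbb Z\cap[0,2m]$ and all the heights $\eta$ used below. The failure probabilities in this subsection and the next add up to at most $\delta$ when $C_0$ is large.

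\emph{Step 1: the smoothed projector.}
For $t\ge0$ define
\[
f_t(\lambda)=\frac{e^{\lambda/b}-1}{e^{\lambda/b}+e^{t/b}}=\frac{1-e^{-t/b}}2+\frac{1+e^{-t/b}}2\tanh\frac{\lambda-t}{2b}.
\]
The partial fraction expansion of $\tanh$ reads
\[
\tanh\frac{\lambda-t}{2b}=4b\sum_{l\ge0}\Re\frac1{\lambda-t-\ii\eta_l}.
\]
For $|\lambda-t|\le2m$, the terms with $l\ge m^2$ add up to $O(1/m)$. The other terms have $b\le\eta_l\le m^3$ and $\sum_{l<m^2}b/\eta_l\lesssim\log m$. Proposition~\ref{p:resolvent} and \eqref{eq:hs} give
\begin{equation}
\label{eq:filter}
\big|2\tr\big((A-H)f_t(H)\big)-m\hat\Delta(t)\big|\lel\sqrt m\qquad\text{for all }t\in\mathcal T .
\end{equation}

\emph{Step 2: the ghost sample.}
The subspaces $\tilde V_k$ and $\hat V_k$ are independent of the ghost sample, and there are at most $2m$ of them. By Hoeffding's inequality, each such $V$ satisfies
\begin{equation}
\label{eq:ghost}
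\big|m\big(\cE(V)-\hat\cE(V)\big)-2\tr\big((A-H)P_V\big)\big|\lesssim\sqrt{Lm}.
\end{equation}

\emph{Step 3: dithering.}
For $t\ge0$, we have $\tilde\lambda_a>t$ if and only if $\tilde U_a<f_t(\hat\lambda_a)$. Let $P(t)$ be the projector on the span of these $\hat u_a$, and put $d_a=\hat u_a'(A-H)\hat u_a$. Since $f_t(0)=0$,
\[
\tr\big((A-H)(P(t)-f_t(H))\big)=\sum_{a:\,\hat\lambda_a>0}\big(\mathbf 1\{\tilde U_a<f_t(\hat\lambda_a)\}-f_t(\hat\lambda_a)\big)d_a .
\]
By Hoeffding's inequality in the $\tilde U_a$ and by \eqref{eq:hs}, the modulus of this sum is $\lesssim\sqrt L\,\|A-H\|_{\mathrm{HS}}\lel\sqrt m$ for all $t\in\mathcal T$.

Outside an event of probability $2me^{-L/2}$, all $\tilde U_a$ lie in $[e^{-L/2},1-e^{-L/2}]$. Then $0\le\tilde\lambda_a\le\hat\lambda_a+bL/2$. If $\hat\lambda_a\ge bL$, we also have
\[
\tilde\lambda_a\ge\hat\lambda_a+b\log(1-\tilde U_a-e^{-L})\ge\hat\lambda_a-bL .
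\]
So $|\tilde\lambda_a-\hat\lambda_a|\le bL=L^{11}$ for all $a$, and in particular $t_k\in\mathcal T$. The indices spanning $\tilde V_k$ maximise $\sum\tilde\lambda_a$ among sets of at most $k$ indices. Hence $m\hat\cE(\tilde V_k)\ge\hat\lambda^{\le k}-2kL^{11}$.

Finally, the density of $\tilde\lambda_a$ on $(0,\infty)$ is $-\partial_tf_t(\hat\lambda_a)\le1$. Outside an event of probability $m^22^{-L}$, no two positive $\tilde\lambda_a$ are within $2^{-L}$ of each other. Then $P_{\tilde V_k}=P(t_k)$ for all $k$. Combining this step with \eqref{eq:filter} and \eqref{eq:ghost} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:plain} and Corollary~\ref{cor:plain}}

Let $t=\lceil\hat\lambda_k\rceil+bL\in\mathcal T$. We compare $P_{\hat V_k}$ with $f_t(H)$ along each $\hat u_a$. For $a>k$ we have $0\le f_t(\hat\lambda_a)\le e^{-L}$. If $\hat\lambda_a>\hat\lambda_k+3bL$, then $0\le1-f_t(\hat\lambda_a)\le2e^{-L}$. The remaining $\nu_k$ indices have $\hat\lambda_a\le3t$, so \eqref{eq:good} with $s=1$ and $\tau=t$ gives $|d_a|\lesssim L^2\sqrt t$ for them. As $\sum_a|d_a|\lesssim m$,
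\[
\big|\tr\big((A-H)(P_{\hat V_k}-f_t(H))\big)\big|\lesssim1+L^2\nu_k\sqrt t\lel\nu_k\sqrt{1+\hat\lambda_k}.
\]
With \eqref{eq:filter} and \eqref{eq:ghost}, this proves \eqref{eq:plain}.

For the corollary put $x=1+\hat\lambda_k$. We claim that
\begin{equation}
\label{eq:ties}
\nu_k\sqrt x/m\lel x^{-3/4}+m^{-1/2}.
\end{equation}
This is trivial if $\hat\lambda_k<1$. Otherwise take $\zeta=t+\ii b$, for which $\rho\le b/\sqrt t$. Each eigenvalue counted by $\nu_k$ is at least $\hat\lambda_k$ and lies within $4bL$ of $\zeta$. By \eqref{eq:basic} and Lemma~\ref{l:mass},
\[
\frac{\nu_k\hat\lambda_k}{4L}\le b\tr(H|G|)\lesssim\sqrt{m\Gamma}\lel mt^{-1/4}+\sqrt{mt}.
\]
Since $x\le t\lel\hat\lambda_k$, \eqref{eq:ties} follows. We also have $\nu_k\le k$, and
\[
\min\{k\sqrt x/m,\ x^{-3/4}\}\le(k\sqrt x/m)^{3/5}(x^{-3/4})^{2/5}=(k/m)^{3/5}.
\]
This gives the first assertion, and with it the case $\hat\lambda_k\ge m^{2/3}$. If $\nu_k\le\sqrt k$, then $\nu_k\sqrt x\le\sqrt{k+m}\le\sqrt{2m}$. \qed

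\subsection{Proof of Proposition~\ref{p:lower}}

For this kernel the features are orthonormal, and the positive $\hat\lambda_a$ are the counts of the observed symbols.

(i) Let $\mu_\pm$ give mass $\frac12\pm\frac1{10\sqrt m}$ to $0$ and spread the rest uniformly on $[m^4]$. With probability tending to $1$, the symbol $0$ appears at least $m/4$ times and no other symbol is repeated. With probability tending to $1$, each of the subspaces $V$ in the statement therefore contains $\psi(0)$. As $V$ lies in the span of the sample, $|\cE(V)-\mu_\pm(0)|\le m^{-3}$. The Kullback--Leibler divergence between the two laws of the sample is at most $1/6$, so their total variation distance is below $0.3$ by Pinsker's inequality. Under one of them, any estimator is at least $1/(10\sqrt m)$ away from $\mu_\pm(0)$ with probability at least $0.35$. The claim follows.

(ii) Let $t=m/d$. Take $d/2$ symbols of probability $(1+\frac1{2\sqrt t})/d$ and $d/2$ of probability $(1-\frac1{2\sqrt t})/d$. Suppose first that the sample size is Poisson with mean $m$. The counts are then independent, and by Stirling's formula each equals $t$ with probability at least $c/\sqrt t$. Put $\nu=\lfloor cd/(4\sqrt t)\rfloor$, and note that $d/\sqrt t\ge m^{1/4}$. By Chernoff's bound, at least $\nu$ symbols of each type have count $t$, except with probability $2\exp(-cm^{1/4}/16)$. Conditioning on the sample size being $m$ multiplies this probability by at most $e\sqrt m$.

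Let $k$ be $\nu$ plus the number of counts above $t$. Then $\hat\lambda_k=t$, and $\hat V_k$ may be completed with $\nu$ tied symbols of either type. The two true energies differ by $\nu/(d\sqrt t)=\nu\sqrt t/m\gtrsim d/m$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Acharya et~al.(2013)]{acharya2013}
J.~Acharya, A.~Jafarpour, A.~Orlitsky and A.~T. Suresh. Optimal probability estimation with applications to prediction and classification. \emph{COLT}, 2013.

\bibitem[Bartz(2016)]{bartz2016}
D.~Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798, 2016.

\bibitem[Ben~Efraim and Lust-Piquard(2008)]{benefraim2008}
L.~Ben~Efraim and F.~Lust-Piquard. Poincar\'e type inequalities on the discrete cube and in the CAR algebra. \emph{Probab. Theory Related Fields}, 141:569--602, 2008.

\bibitem[Blanchard et~al.(2007)]{blanchard2007}
G.~Blanchard, O.~Bousquet and L.~Zwald. Statistical properties of kernel principal component analysis. \emph{Machine Learning}, 66:259--294, 2007.

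\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, G.~Lugosi and P.~Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.}, 33:514--560, 2005.

\bibitem[Combes and Thomas(1973)]{combes1973}
J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem[Cook and Stefanski(1994)]{cook1994}
J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.}, 89:1314--1328, 1994.

\bibitem[Drukh and Mansour(2005)]{drukh2005}
E.~Drukh and Y.~Mansour. Concentration bounds for unigram language models. \emph{J. Mach. Learn. Res.}, 6:1231--1264, 2005.

\bibitem[El~Hanchi et~al.(2025)]{elhanchi2025}
A.~El~Hanchi, M.~A. Erdogdu and C.~J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

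\bibitem[Gastpar et~al.(2024)]{gastpar2024}
M.~Gastpar, I.~Nachum, J.~Shafer and T.~Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024. arXiv:2309.13658.

\bibitem[Good(1953)]{good1953}
I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.

\bibitem[Haddouche et~al.(2020)]{haddouche2020}
M.~Haddouche, B.~Guedj and J.~Shawe-Taylor. Upper and lower bounds on the performance of kernel PCA. arXiv preprint, 2020.

\bibitem[Latimer and Robinson(2023)]{latimer2023}
V.~Latimer and B.~D. Robinson. The local Ledoit--P\'ech\'e law. arXiv:2302.13708, 2023.

\bibitem[Ledoit and P\'ech\'e(2011)]{ledoit2011}
O.~Ledoit and S.~P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields}, 151:233--264, 2011.

\bibitem[Lust-Piquard(1998)]{lust1998}
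F.~Lust-Piquard. Riesz transforms associated with the number operator on the Walsh system and the fermions. \emph{J. Funct. Anal.}, 155:263--285, 1998.

\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez2026}
D.~Martinez-Taboada and A.~Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.

\bibitem[Milbradt and Wahl(2020)]{milbradt2020}
C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA. \emph{Statist. Probab. Lett.}, 161, 2020.

\bibitem[Naor(2016)]{naor2016}
A.~Naor. Discrete Riesz transforms and sharp metric $X_p$ inequalities. \emph{Ann. of Math.}, 184:991--1016, 2016. arXiv:1601.03332.

\bibitem[Rei\ss{} and Wahl(2020)]{reiss2020}
M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48:1098--1123, 2020.

\bibitem[Sch\"olkopf et~al.(1998)]{scholkopf1998}
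B.~Sch\"olkopf, A.~Smola and K.-R. M\"uller. Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Computation}, 10:1299--1319, 1998.

\bibitem[Shawe-Taylor et~al.(2005)]{shawe2005}
J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini and J.~Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. \emph{IEEE Trans. Inform. Theory}, 51:2510--2522, 2005.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Wegner(1981)]{wegner1981}
F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 44:9--15, 1981.

\end{thebibliography}

\end{document}
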